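# Derivative-free Adaptive Observers of Parameter-varying Descriptor Systems: Balance Laws and Holonomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear descriptor systems whose coefficients depend on a scheduling signal measured on line. We ask when the state and unknown constant parameters can be reconstructed by an ordinary differential equation that differentiates neither this signal nor the inputs and outputs. We assume a rank condition that ensures consistency and does not bound the index. We prove that a continuously differentiable observer, converging in finite time for all scheduling signals $L^1$-close to a given one, exists if and only if the balance laws of the model form an impulse observable and observable system. A parameter estimation-based observer then solves the problem. Under a second rank condition, which keeps the scheduling rate out of the algebraic equations, the test is expressed through the holonomy of a linear connection. For analytic models of this kind, smooth observers and bounded rates, curvature replaces holonomy, and the test remains necessary however slowly the signal varies. Observability suffices for RLC circuits with positive elements, but not for a circuit with two variable transformer ratios.

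## I. Introduction

Models assembled from components contain algebraic constraints alongside differential equations. For these *descriptor systems* one would like an observer that is an ordinary differential equation and never differentiates a measurement. Ortega, Bobtsov, Castaños and Nikolaev [1] pose this problem for linear time-varying (LTV) systems with uncertain parameters, and approach it with generalized parameter estimation-based observers (GPEBO) [2], [3]. They give designs under an impulse observability assumption and in some cases of higher index, and leave the general theory open.

In [1], as in other LTV designs [4], [5], the coefficients are known functions of time *together with their derivatives*. These derivatives enter the canonical form used in [1], its Proposition 4 and its benchmark circuit. In the state-affine systems for which GPEBO was devised, however, the coefficients depend on signals measured on line. A ban on differentiation must then apply to the coefficients as well. This is the problem studied here.

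For constant coefficients, existence of observers is well understood [6]–[8]. For parameter-varying systems with unknown inputs, designs typically use fixed invariant subspaces [9] or derivatives of the scheduling signal [10]. Recent work on the parameter estimation-based approach treats descriptor systems with disturbances [11], solvability for nonlinear ordinary differential equations [12], and algebraic reconstruction [13]. To our knowledge, no condition was available that is sufficient in the present setting and also necessary for nonlinear observers of arbitrary order.

Call a consequence of the model a *balance law* if it gives the derivative of a linear function of the state with no derivative of the scheduling signal on either side. Our results are as follows.

- Under a consistency condition (Assumption 1), a $C^1$ observer that converges in finite time near a given scheduling signal exists if and only if the balance laws form an impulse observable and observable system (Proposition 2). Whenever such an observer exists, a GPEBO exists. Impulse observability is necessary even for observers that only keep a zero initial error at zero.
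- If the scheduling rate enters no algebraic equation (Assumption 2), all balance laws are determined by the holonomy of a linear connection. The directions moved by the holonomy act exactly as unknown inputs (Proposition 3). This decides the problem for the general forced model of [1], of any index, when its leading matrix has constant rank (Corollary 1).
- For analytic models satisfying both assumptions, $C^\infty$ observers and bounded rates, the test involves only local data, including the curvature. Slow variation does not relax it further (Proposition 4).

Several ingredients are classical. Commutativity conditions decide when input derivatives can be removed by a change of state [14], [15], and when solutions depend continuously on a rough input [16]. The effect of terms quadratic in the rate is known from mechanics [17]. Decoupling by invariant distributions is developed in [18]. The estimator in Proposition 1 follows [2], [3], [13]. The contribution here is the necessity theorem for arbitrary dynamic observers and the tests that follow from it.

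Section II formulates the problem and designs the GPEBO. Section III proves necessity, and Section IV derives the explicit tests. Section V treats circuits and Section VI concludes. A standard geometric fact is recalled in the Appendix.

**Notation.** $(\cdot)^\dagger$ is the Moore–Penrose inverse, $\mathrm{adj}$ the adjugate, and $\mathrm{col}$ denotes vertical stacking. The letters $p$ and $v$ stand for values of the scheduling signal and of its rate. We write $\partial_i=\partial/\partial p_i$ and $\partial_v=\sum_i v_i\partial_i$. Model coefficients and plant signals are $C^\infty$. A *path* is a smooth map on $[0,1]$ that is constant near both ends, so paths can be concatenated.

## II. GPEBO From Balance Laws

### A. Problem formulation

Consider the possibly rectangular system
$$E(\rho)\dot x=A(\rho,\dot\rho)x+B(\rho)w+D(\rho)\lambda .\tag{1}$$
The scheduling signal $\rho$ is measured and takes values in a connected open set $\mathcal P\subset\mathbb R^k$. The vector $w$ collects the measured inputs and outputs, and the output equation is among the rows of (1). The vector $\lambda$ collects variables that are neither measured nor estimated, such as multipliers and unknown inputs.

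We wish to estimate $x\in\mathbb R^n$. Unknown constant parameters $\theta$ are included in $x$, with rows $\dot\theta=0$, so the observers below are adaptive. An *observer* is a system of any finite order
$$\dot\chi=f(t,\chi,\rho,w),\qquad \hat x=h(t,\chi,\rho,w),\tag{2}$$
whose solutions exist for all $t\ge0$ on the signals considered. The maps $f,h$ and their Jacobians $f_\chi,f_w,h_\chi,h_w$ are continuous. We use two specifications.

**(E)** *Exactness.* There is a map $\phi$, of class $C^1$ in its second argument, such that $\chi(0)=\phi(\rho(0),x(0))$ gives $\hat x\equiv x$ for every $\rho$ and every solution of (1).

**(F)** *Finite-time convergence at $\rho^*:[0,T]\to\mathcal P$, where $T>0$.* The state $\chi(0)$ depends only on $\rho(0)$. For every compact $\mathcal P_0\subset\mathcal P$ there is $\delta>0$ such that $\hat x(t)=x(t)$ for all $t\ge T$ and all solutions, whenever
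$$\rho([0,T])\subset\mathcal P_0,\qquad \int_0^T|\rho-\rho^*|\,dt<\delta .$$

### B. Design of the observer

A capacitor with measured capacitance $\rho$ obeys $\rho\dot e=-\dot\rho e+i$. The rate disappears when this is written as $\frac d{dt}(\rho e)=i$. The following definition generalizes this example.

A *balance law* of (1) is an identity $\frac d{dt}[M(\rho)x]=R(\rho)x+N(\rho)w$ that holds for every $\rho$ and every solution, with $M$ of class $C^1$ and $R,N$ continuous. It is *algebraic* if $M\equiv0$. A *balance subsystem* is a finite collection of such laws,
$$\frac d{dt}[M(\rho)x]=R(\rho)x+N(\rho)w,\qquad 0=R_a(\rho)x+N_a(\rho)w.\tag{3}$$
It is *impulse observable* if $\mathrm{col}(M,R_a)$ is injective at every point of $\mathcal P$. It is *observable along $\rho$ on $[0,T]$* if the only continuous $x$ satisfying (3) there with $w=0$ is $x=0$.

For an impulse observable subsystem define
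$$[L_1\;\,L_2]:=\mathrm{col}(M,R_a)^\dagger,\qquad [Q_1\;\,Q_2]:=I-\mathrm{col}(M,R_a)[L_1\;\,L_2].$$
Fix $\delta_0>0$ and a smooth function $\varsigma(t,a)$ equal to $1/a$ for $a\ge\delta_0e^{-t}$. Consider the GPEBO
$$\begin{aligned}
\dot\xi&=RL_1\xi+(N-RL_2N_a)w, & \dot\Phi&=RL_1\Phi,\\
\psi&=Q_1\Phi, & Y&=Q_2N_aw-Q_1\xi,\\
\dot\Omega&=\psi^\top\psi, & \dot\mu&=\psi^\top Y,\\
\hat\eta&=\varsigma(t,\det\Omega)\,\mathrm{adj}(\Omega)\mu,\quad & \hat x&=L_1(\xi+\Phi\hat\eta)-L_2N_aw,
\end{aligned}\tag{4}$$
with $\Phi(0)=I$, $\Omega(0)=0$ and $\mu(0)=0$.

**Proposition 1.** Let (3) be an impulse observable balance subsystem of (1).

1. The observer (4) satisfies (E).
2. If (3) is observable along $\rho$ on some interval $[0,T]$, then $\hat x=x$ after a finite time, for every $\xi(0)$.
3. If (3) is observable along $\rho^*$ on $[0,T]$ and $\delta_0$ is small, then (4) satisfies (F) at $\rho^*$.

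*Proof.* Put $z=Mx$. Since $\mathrm{col}(M,R_a)x=\mathrm{col}(z,-N_aw)$, we have
$$x=L_1z-L_2N_aw,\qquad Q_1z=Q_2N_aw.$$
Thus $z$ obeys the same equation as $\xi$, and $z=\xi+\Phi\eta$ with $\eta=z(0)-\xi(0)$. This gives the regression $Y=\psi\eta$, and hence $\mu=\Omega\eta$. If $\xi(0)=z(0)$, then $\eta=\hat\eta=0$, which proves 1.

The solutions of (3) with $w=0$ are exactly the functions $L_1\Phi\eta_0$ with $\psi\eta_0\equiv0$, and they satisfy $Mx=\Phi\eta_0$. Observability is therefore equivalent to $\Omega(T)>0$. The function $\det\Omega$ is nondecreasing, and $\hat\eta=\eta$ once it exceeds $\delta_0e^{-t}$. This proves 2.

Finally, $\Omega(T)$ depends continuously on $\rho$ in the $L^1$ norm when $\rho$ takes values in a fixed compact set. Choosing $\delta_0$ below the value of $\det\Omega(T)$ at $\rho^*$ proves 3. ∎

The proof also shows that the solutions of (3) with $w=0$ form a finite-dimensional space, and that such a solution vanishes identically if it vanishes at one time.

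## III. Balance Laws Are Necessary

### A. The main result

**Assumption 1.** The matrix $[E\;B\;D]$ has constant rank, and $\mathrm{im}\,A(p,v)\subset\mathrm{im}\,[E\;B\;D](p)$ for all $p,v$.

**Proposition 2.** Let Assumption 1 hold.

(a) An observer satisfying (E) exists if and only if (1) has an impulse observable balance subsystem.

(b) An observer satisfying (F) at $\rho^*$ exists if and only if (1) has a balance subsystem that is impulse observable and observable along $\rho^*$ on $[0,T]$.

Sufficiency is Proposition 1. The proof of necessity uses two lemmas.

### B. Two preliminary lemmas

Put $\mathcal E=[E\;{-B}\;{-D}]$. By Assumption 1, system (1) is equivalent to
$$\mathrm{col}(\dot x,w,\lambda)=\mathcal E^\dagger Ax+(I-\mathcal E^\dagger\mathcal E)d$$
with an arbitrary signal $d$. Its solutions $(x,w)$ are therefore those of a system
$$\dot x=\mathcal A(\rho,\dot\rho)x+\mathcal B(\rho)d,\qquad w=\mathcal C(\rho,\dot\rho)x+\mathcal D(\rho)d.\tag{5}$$
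Write $\mathcal A=\mathcal A_0(p)+\mathcal A_1(p,v)+\mathcal A_2(p,v)$, where $\mathcal A_1$ is linear in $v$ and $\mathcal A_2=O(|v|^2)$ as $v\to0$. Decompose $\mathcal C$ in the same way.

**Lemma 1.** Under Assumption 1, $(M,R,N)$ is a balance law if and only if, for all $p,v$,
$$\partial_vM+M\mathcal A_1=N\mathcal C_1,\qquad M[\mathcal A_2\;\,\mathcal B]=N[\mathcal C_2\;\,\mathcal D],\qquad R=M\mathcal A_0-N\mathcal C_0.\tag{6}$$
Equivalently, there is a continuous $Z(p)$ such that
$$M=ZE,\qquad N=ZB,\qquad ZD=0,\qquad \partial_vM+ZA(p,v)=R(p).\tag{7}$$

*Proof.* At a given time the values of $\rho,\dot\rho,x,d$ are arbitrary. Substituting (5) into the law and separating the orders in $v$ gives (6). Taking $x=0$ shows that $[M\;{-N}\;0]$ annihilates $\ker\mathcal E$. Hence $Z=[M\;{-N}\;0]\mathcal E^\dagger$ satisfies (7). Conversely, (7) turns $Z$ times (1) into a balance law. ∎

We now linearize an observer at the zero solution of (1). Let $\chi(0)=\phi(\rho(0),x(0))$, where $\phi$ is independent of $x(0)$ in case (F). Given $\rho$, let $\zeta$ solve
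$$\dot\zeta=f(t,\zeta,\rho,0),\qquad \zeta(0)=\phi(\rho(0),0).$$
Evaluate all Jacobians along $(t,\zeta,\rho,0)$, and let $\Psi$ be the transition matrix of $f_\chi$. Define $X$ by
$$\dot X+X\mathcal A=f_\chi X+f_w\mathcal C,\qquad X(0)=\phi_x(\rho(0),0).$$
For a fixed time $\tau$, put
$$J=h_w(\tau),\qquad K(t)=h_\chi(\tau)\Psi(\tau,t)f_w(t),\qquad \Lambda(t)=h_\chi(\tau)\Psi(\tau,t)X(t).$$
Then
$$\dot\Lambda+\Lambda\mathcal A=K\mathcal C.\tag{8}$$

**Lemma 2.** Suppose $\hat x(\tau)=x(\tau)$ for all solutions along $\rho$.

(a) We have
$$\Lambda\mathcal B=K\mathcal D\ \text{ on }[0,\tau],\qquad J\mathcal D=0\ \text{ and }\ \Lambda+J\mathcal C=I\ \text{ at }\tau.\tag{9}$$

(b) Let $0\le t_0<\tau$. Suppose the hypothesis also holds for all signals that equal $\rho$ on $[0,t_0]$ and are uniformly close to it on $[t_0,\tau]$. Then, for every $v$,
$$\Lambda\mathcal A_2(\rho,v)=K\mathcal C_2(\rho,v)\ \text{ on }[t_0,\tau],\qquad J\mathcal C(\rho,v)=J\mathcal C_0(\rho)\ \text{ at }\tau.\tag{10}$$

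*Proof.* (a) Multiply a solution by a scalar, and differentiate the identity $\hat x(\tau)=x(\tau)$ with respect to that scalar at zero. This gives
$$x(\tau)=Jw(\tau)+\Lambda(0)x(0)+\int_0^\tau Kw\,dt.$$
By (5) and (8), $\frac d{dt}(\Lambda x)=Kw+(\Lambda\mathcal B-K\mathcal D)d$. Hence
$$[I-\Lambda(\tau)-J\mathcal C]x(\tau)=J\mathcal Dd(\tau)-\int_0^\tau(\Lambda\mathcal B-K\mathcal D)d\,dt.$$
Since $x(\tau)$ and $d(\cdot)$ can be chosen independently, (9) follows.

(b) Fix $t_0<s<s+\delta<\tau$, and a smooth 1-periodic function $b$ vanishing near the integers. On $[s,s+\delta]$ add $\epsilon b((t-s)/\epsilon)$ to $\rho$, with $\epsilon=\delta/j$ and $j\to\infty$.

The perturbation tends to zero uniformly, so $\zeta,K,J$ and $\Lambda(0)$ tend to their nominal values. By averaging, $\Lambda$ tends to a solution $\bar\Lambda$ of (8) in which, on $[s,s+\delta]$, the matrices $\mathcal A,\mathcal C$ are averaged over $v=\dot\rho+b'$. Clearly $\bar\Lambda(s)=\Lambda(s)$. By (9), $\bar\Lambda(\tau)=\Lambda(\tau)$, and backward uniqueness gives $\bar\Lambda(s+\delta)=\Lambda(s+\delta)$.

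Letting $\delta\to0$ yields $\int_0^1\ell(b'(\sigma))\,d\sigma=0$, where, at time $s$,
$$\ell(v):=(K\mathcal C-\Lambda\mathcal A)(\rho,\dot\rho+v)-(K\mathcal C-\Lambda\mathcal A)(\rho,\dot\rho).$$
Let $b'$ approximate boundedly a mean-zero step function that equals $v$ on a fraction $\alpha$ of the period. Then
$$\alpha\,\ell(v)+(1-\alpha)\,\ell\Big(-\frac{\alpha v}{1-\alpha}\Big)=0.$$
Dividing by $\alpha$ and letting $\alpha\to0$ shows that $\ell$ is linear. This is the first identity in (10), which extends to the endpoints by continuity.

For the second, add $\epsilon b((t-\tau)/\epsilon)$ to $\rho$, where now $b$ has compact support and $b'(0)$ is arbitrary. Both $J$ and $\Lambda(\tau)$ tend to their nominal values, while the terminal rate changes by $b'(0)$. The last identity in (9) then shows that $J\mathcal C$ is independent of the rate. ∎

### C. Proof of Proposition 2

*Fast excursions.* Fix a signal $\rho$, a time $s$ and a path $\gamma$ starting at $\rho(s)$. On $[s,s+\epsilon]$ replace $\rho$ by
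$$\rho_\epsilon(t)=\rho(t)-\rho(s)+\gamma\big((t-s)/\epsilon\big).$$
Because $f$ does not contain $\dot\rho$, the quantities $\zeta$ and $\Psi$ change by $O(\epsilon)$ during the excursion. Let $G(p),H(p),J(p)$ denote $f_w,h_\chi,h_w$ evaluated at $(s,\zeta(s),p,0)$. Let $X_\gamma$ solve
$$X_\gamma'+X_\gamma\mathcal A_1(\gamma,\gamma')=G(\gamma)\mathcal C_1(\gamma,\gamma'),\qquad X_\gamma(0)=X(s).\tag{11}$$

Suppose that Lemma 2(b) applies to $\rho_\epsilon$ with $t_0\le s$, and that $h_\chi(\tau)\Psi(\tau,s)$ tends to a matrix $\pi$. By (10), the terms $\mathcal A_2$ and $\mathcal C_2$ cancel in (8). Rescaling time therefore gives, uniformly for $\sigma\in[0,1]$,
$$\Lambda(s+\epsilon\sigma)\to\pi X_\gamma(\sigma),\qquad K(s+\epsilon\sigma)\to\pi G(\gamma(\sigma)).$$
From (9) and (10) we obtain, along $\gamma$ and for all $v$,
$$\pi X_\gamma[\mathcal A_2\;\,\mathcal B]=\pi G[\mathcal C_2\;\,\mathcal D].\tag{12}$$

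*Step 1: an impulse observable subsystem.* In case (E) take $s=0$ and any $\rho$. In case (F) take $s=T$ and an extension $\rho$ of $\rho^*$. Use $t_0=s$ and $\tau=s+\epsilon$. If $\gamma$ ends at $p$, then $\pi=H(p)$, and (9) and (10) give
$$H(p)X_\gamma(1)+J(p)\mathcal C_0(p)=I,\qquad J(p)[\mathcal C_1\;\,\mathcal C_2\;\,\mathcal D]=0.\tag{13}$$

Let $\Pi$ be the orthogonal projector onto the span of the rows of all $H(p)$, $p\in\mathcal P$. Suppose two paths have the same endpoint, and let $\Delta$ be the difference of their final values in (11). Continue both along a common path to any $p$. This multiplies $\Delta$ on the right by an invertible matrix, so (13) gives $H(p)\Delta=0$. Hence $\Pi\Delta=0$, and
$$M(\gamma(1)):=\Pi X_\gamma(1)$$
is well defined on $\mathcal P$.

Along every segment, $M$ solves a linear equation with continuous coefficients. It is therefore $C^1$, and $\partial_vM+M\mathcal A_1=\Pi G\mathcal C_1$. Every path can be continued to every $p$, so (12) holds with $\pi=\Pi$. By Lemma 1, $M$ and $N=\Pi G$ define balance laws.

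By (13), $N_a=J$ and $R_a=-J\mathcal C_0$ define algebraic laws, and $HM-R_a=I$. The subsystem is impulse observable. This proves (a).

*Step 2: a balance law at each earlier time.* Assume (F). Take $\rho=\rho^*$, $t_0=0$, $\tau=T$ and $s\in(0,T)$. Let $\gamma$ be a loop, and let $\rho_\epsilon=\rho^*$ outside the excursion. For small $\epsilon$, (F) covers $\rho_\epsilon$ and its uniformly small perturbations, so Lemma 2(b) applies. Here $\pi$ is the nominal value of $h_\chi(T)\Psi(T,s)$.

By (9), the perturbed $\Lambda(T)$ tends to its nominal value. Solving (8) backward to time $s+\epsilon$ gives $\pi X_\gamma(1)=\pi X(s)$ for every loop. Consequently $\pi X_\gamma(1)$ depends only on the endpoint of an arbitrary path.

As in Step 1, equations (11) and (12) now yield balance laws $(M_s,R_s,N_s)$ with $N_s=\pi G$. For the nominal $\Lambda$ and $K$ they satisfy
$$M_s(\rho^*(s))=\Lambda(s),\qquad N_s(\rho^*(s))=K(s).$$

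*Step 3: observability.* Let a continuous function $x$ satisfy *every* balance law along $\rho^*$ with $w=0$. By (6) and (8), the function $\Lambda(t)-M_s(\rho^*(t))$ vanishes at $t=s$ and has derivative $-R_s$ there. The function $M_s(\rho^*)x$ has derivative $R_sx$. Adding the two contributions shows that $\Lambda x$ has derivative zero at $s$.

This holds for every $s\in(0,T)$, and $\Lambda(0)=0$. Hence $\Lambda(T)x(T)=0$. The algebraic laws of Step 1 give $J\mathcal C_0x(T)=0$, so $x(T)=0$ by (9) and (10). The observation after Proposition 1 then gives $x\equiv0$.

The subsystem of Step 1 has a finite-dimensional space of solutions with $w=0$. We have shown that each nonzero one violates some balance law. Adding finitely many laws therefore makes the subsystem observable. ∎

### D. Discussion

**D1** [*Scope of Assumption 1*] The assumption holds whenever each equation is forced by its own measured signal, as in the general model of [1]. Rows $\dot\theta=0$ may be added. No condition on the index, on regularity or on the rank of $E$ is then needed.

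Unforced constraints $\Sigma(\rho)x=0$ are first removed by substituting $x=P(\rho)x_1$, provided $\ker\Sigma$ has a smooth basis $P$. Hessenberg systems of index two then satisfy the assumption, with the multipliers in $\lambda$.

The index-three system $\ddot q=A_q(\rho)q+\Sigma^\top(\rho)\lambda+u$, $\Sigma(\rho)q=0$, is covered as well. With $P^\top P=I$, the variables $x_1=P^\top q$ and $x_2=P^\top\dot q$ obey
$$\begin{aligned}
\dot x_1&=x_2-P^\top\dot Px_1,\\
\dot x_2&=-P^\top\dot Px_2+\big[P^\top A_qP+\dot P^\top(I-PP^\top)\dot P\big]x_1+P^\top u.
\end{aligned}$$

**D2** [*Asymptotic observers*] Suppose an observer, from a fixed initial state, has zero error on every solution with $x(0)=0$. This follows from any error bound proportional to $|x(0)|$. Suppose also that (5) is controllable along some signal on $[0,T]$.

Choose $n$ inputs $d$, vanishing near $T$, that steer zero to a basis. They define a matrix $X(T)$ such that the linearized observer, started at time $T$ from $X(T)x(T)$, reproduces $x$ for every $d$ vanishing near $T$. Lemma 2 and Step 1 then apply on $[T,\tau]$. Thus these observers also require an impulse observable balance subsystem.

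**D3** [*State-affine systems*] Proposition 1 uses only the fact that $\rho$ is measured, so it applies when $\rho$ contains inputs and outputs of the plant. The necessity results treat $\rho$ as a free signal.

## IV. The Holonomy Test

### A. Arbitrary rates

**Assumption 2.** The matrix $[E\;D]$ has constant rank, and its image contains that of $A(p,v)-A(p,0)$ for all $p,v$.

Solve (1) for $(\dot x,\lambda)$ with the pseudoinverse of $[E\;{-D}]$. Under Assumptions 1 and 2 this gives a system with the same solutions $(x,w)$ and a new free signal $\lambda$:
$$\begin{aligned}
\dot x&=[\bar A(\rho)+\Gamma(\rho,\dot\rho)+\Xi(\rho,\dot\rho)]x+\bar B(\rho)w+\bar D(\rho)\lambda,\\
0&=C(\rho)x+C_w(\rho)w.
\end{aligned}\tag{14}$$
Here $\Gamma(p,v)=\sum_iv_i\Gamma_i(p)$ and $\Xi=O(|v|^2)$. The matrices $C$ and $C_w$ are the projections of $A(\cdot,0)$ and $B$ onto $(\mathrm{im}\,[E\;D])^\perp$. By Assumption 1, $C_w$ has constant rank and $\mathrm{im}\,C\subset\mathrm{im}\,C_w$.

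The matrices $\Gamma_i$ define a linear connection. Its *transport* $\Theta_\gamma$ along a path is the transition matrix of $x'=\Gamma(\gamma,\gamma')x$. Transport around a loop is called *holonomy*.

Let $\mathcal U(p)$ be spanned by the columns of $\bar D(p)$ and of all $\Xi(p,v)$. Define
$$\mathcal S(p):=\sum_{\gamma(1)=p}\Theta_\gamma\,\mathcal U(\gamma(0))+\sum_{\gamma(0)=\gamma(1)=p}\mathrm{im}(\Theta_\gamma-I).$$

**Proposition 3.** Let Assumptions 1 and 2 hold. An observer satisfying (E) exists if and only if
$$\mathcal S(p)\cap\ker C(p)=\{0\}\qquad\text{for all }p\in\mathcal P.\tag{15}$$
An observer satisfying (F) at $\rho^*$ exists if and only if, in addition, $x=0$ is the only $C^1$ solution on $[0,T]$ of
$$\dot x-[\bar A(\rho^*)+\Gamma(\rho^*,\dot\rho^*)]x\in\mathcal S(\rho^*),\qquad C(\rho^*)x=0.\tag{16}$$

*Proof.* System (14) satisfies Assumption 1. By (7), its balance laws are given by the solutions of
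$$\partial_iM+M\Gamma_i=0,\qquad M\,\mathcal U=0,\tag{17}$$
with $R=M\bar A+Z_2C$ and $N=M\bar B+Z_2C_w$, where $Z_2(p)$ is any continuous function.

The differential equation in (17) says that $M(\gamma(1))\Theta_\gamma=M(\gamma(0))$ for every path. A row prescribed at $p$ therefore extends to a solution of (17) exactly when it annihilates $\mathcal S(p)$, and the extension is unique.

Stack a basis of solutions into a matrix $M$. Then $\ker M(p)=\mathcal S(p)$ for every $p$. Every balance law is a constant combination of the first equations below, plus a $p$-dependent combination of the second:
$$\frac d{dt}(Mx)=M\bar Ax+M\bar Bw,\qquad 0=Cx+C_ww.\tag{18}$$
It therefore suffices to apply Proposition 2 to (18).

Impulse observability of (18) is (15). When it holds, the solutions of (18) with $w=0$ are smooth. Since $\frac d{dt}(Mx)=M(\dot x-\Gamma x)$, they are exactly the solutions of (16). ∎

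**Corollary 1.** Consider
$$E(\rho)\dot x=A(\rho)x+F(\rho)\theta+u,\qquad y=C_y(\rho)x,$$
where $E$ has constant rank, $u$ is an arbitrary measured signal and $\theta$ is an unknown constant. Put $\mathcal N=\sum_{p\in\mathcal P}\ker E(p)$. An observer of $(x,\theta)$ satisfying (F) at $\rho^*$ exists if and only if both of the following hold.

1. At every $p$, the relations $x\in\mathcal N$, $C_yx=0$ and $Ax\in\mathrm{im}\,E$ imply $x=0$.
2. Along $\rho^*$, the relations $E\dot x-Ax-F\theta\in E\mathcal N$ and $C_yx=0$ imply $x=0$ and $\theta=0$.

*Proof.* Both assumptions hold. In (14) we have $\Gamma=\Xi=0$ and $\mathcal U=\ker E\times\{0\}$, so $\mathcal S=\mathcal N\times\{0\}$. Conditions (15) and (16) become 1 and 2. ∎

**Remark 1.** For $E=\mathrm{diag}\{I,0\}$, condition 1 is Assumption 1 of [1], which is thus necessary under arbitrary forcing. In the canonical form of [1], with a nilpotent block of size at least two and nonvanishing subdiagonal, condition 1 says that the last column of the output matrix never vanishes. Condition 2 is plain observability in both cases.

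**Remark 2.** Differentiability of the observer is sometimes unnecessary. Let $\Xi=0$, and run a loop at $p$ in time $\epsilon$, with $w=-C_w^\dagger Cx$ and $\lambda$ of order $1/\epsilon$. Then $w$ stays bounded and $\chi$ moves by $O(\epsilon)$. In the limit, $x$ moves by $(\Theta_\gamma-I)x$ plus any combination of the transported columns of $\bar D$ met on the loop.

If this displacement is a nonzero vector of $\ker C(p)$, the estimate does not follow it. No observer with merely continuous $f,h$ then satisfies (E) or (F). In particular, condition 1 of Corollary 1 is necessary for such observers too.

### B. Bounded rates

Fast excursions may seem unrealistic. We now show that for analytic models, and smooth observers, only the topological part of the obstruction depends on them.

Define the covariant derivatives and the curvature by
$$\nabla_iV=\partial_iV-\Gamma_iV,\qquad \mathcal R_{ij}=\partial_i\Gamma_j-\partial_j\Gamma_i-\Gamma_i\Gamma_j+\Gamma_j\Gamma_i.$$
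Let $\mathcal S^0(p)$ be spanned by the columns at $p$ of all $\nabla_{i_1}\cdots\nabla_{i_r}V$, where $r\ge0$ and $V$ ranges over $\bar D$, the $\Xi(\cdot,v)$ and the $\mathcal R_{ij}$. For analytic coefficients, Fact 1 in the Appendix gives $\mathcal S^0\subset\mathcal S$, with equality when $\mathcal P$ is simply connected.

**Proposition 4.** Let Assumptions 1 and 2 hold, and let the coefficients be analytic.

(a) Suppose an observer with $C^\infty$ maps $f,h$, initialized as in (E) or (F), gives $\hat x(T)=x(T)$ for all solutions and all $\rho$ in some $C^\infty$-neighborhood of $\rho^*$. Then $\mathcal S^0\cap\ker C=\{0\}$ at $\rho^*(T)$. If $\chi(0)$ is independent of $x(0)$, then every solution of (16), with $\mathcal S^0$ in place of $\mathcal S$, has $x(T)=0$.

(b) Suppose $\mathcal S^0\cap\ker C=\{0\}$ on $\mathcal P$. Fix a compact set $\mathcal P_0\subset\mathcal P$ and a bound $\bar v$. There is a $C^\infty$ observer with properties 1–3 of Proposition 1 on the class of signals with values in $\mathcal P_0$ and $|\dot\rho|\le\bar v$. Observability here means that (16), with $\mathcal S^0$ in place of $\mathcal S$, has only the zero solution.

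*Proof.* (a) Parametrize (14) as in (5), with $\mathcal C=-C_w^\dagger C$. Lemma 2(a) gives
$$\dot\Lambda+\Lambda(\bar A+\Gamma+\Xi)=(K-\Lambda\bar B)\mathcal C,\qquad \Lambda\bar D=0,\qquad e:=\Lambda(T)+J\mathcal C-I=0.\tag{19}$$

We use the following observation twice. Suppose a function of $(a,\epsilon)$ is smooth up to $\epsilon=0$, and for each $\epsilon>0$ it vanishes for all sufficiently small $a$. Then all its derivatives vanish at $(0,0)$. Below, $s\in(0,T)$ and $b$ is smooth with compact support in $(0,1)$.

First take any $\rho$ in the interior of the neighborhood, and add $a\epsilon\,b((t-s)/\epsilon)$ to it. After rescaling time on $[s,s+\epsilon]$, the defect $e$ is a smooth function of $(a,\epsilon)$, and the observation applies. The change in $\rho$ itself contributes $O(\epsilon^2)$. Hence $\partial_\epsilon e(a,0)$ equals
$$\Lambda(s)\int_0^1\big[\Xi(\rho(s),\dot\rho(s)+ab')-\Xi(\rho(s),\dot\rho(s))\big]d\sigma$$
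times a fixed invertible matrix.

This expression is analytic in $a$, and all its derivatives vanish at zero. It is therefore identically zero. As in Lemma 2(b), we get $\Lambda\Xi(\rho,v)=0$ for all $v$. Thus $\Lambda\,\mathcal U=0$ along every such signal, and $\Xi$ may be deleted from (19).

Next add $a\,b((t-s)/\epsilon)$ to $\rho^*$, and compute $\Lambda$ from (19) without $\Xi$. Since $\Gamma$ is linear in the rate, $e$ is again smooth in $(a,\epsilon)$. So are $\Lambda\bar D$ and $\Lambda\Xi(\cdot,v)$ at time $s+\epsilon\sigma$. The observation applies to all of these functions.

Put $\gamma=\rho^*(s)+ab$. At $\epsilon=0$, the defect is $\Lambda(s)(\Theta_\gamma^{-1}-I)$ times a fixed invertible matrix. The other functions are the transport of $\Lambda(s)$ along $\gamma$, multiplied by $\bar D$ or $\Xi$. All are analytic in $a$, so all vanish.

It follows that, in a ball centered at $\rho^*(s)$, every loop preserves $\Lambda(s)$, and its transports annihilate $\mathcal U$. Thus $\Lambda(s)$ extends to a local solution of (17). Fact 1 gives $\Lambda(s)\mathcal S^0(\rho^*(s))=0$, and by continuity this holds on $[0,T]$.

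If $x\in\mathcal S^0\cap\ker C$ at $\rho^*(T)$, then $e=0$ gives $x=0$. Along a solution of (16) with $\mathcal S^0$, equation (19) gives $\frac d{dt}(\Lambda x)=0$. When $\Lambda(0)=0$, we conclude that $x(T)=\Lambda(T)x(T)=0$.

(b) Choose $r>0$ so that the closed $r$-neighborhood of $\mathcal P_0$ lies in $\mathcal P$, and take $\kappa>\bar v/r$. Introduce
$$\dot\varrho=\kappa(\rho-\varrho),\qquad \dot W=-W\,\Gamma\big(\varrho,\kappa(\rho-\varrho)\big).$$
Let $\varrho(0)=\rho(0)$, and let $W(0)$ be the orthogonal projector onto $\mathcal S^0(\rho(0))^\perp$. Then $|\rho-\varrho|\le\bar v/\kappa<r$. Put $M=W\Theta^{-1}$, where $\Theta$ is the transport along the segment from $\varrho$ to $\rho$. No derivative of $\rho$ is used.

Near any time $t_1$, both signals lie in the ball of radius $r$ about $\rho(t_1)$. By Fact 1, $W(t_1)$ extends to a solution $\bar M$ of (17) on that ball. Locally, then, $W=\bar M(\varrho)$ and $M=\bar M(\rho)$. Therefore (18) holds with this $M$, and $\ker M=\mathcal S^0(\rho)$.

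The construction (4) and its proof now apply. On bounded time intervals, $(\rho,\varrho,W)$ stays in a compact subset of the open set where the formulas are smooth. A time-dependent cutoff extends them to globally defined smooth maps. ∎

Apply part (a) to $\rho^*$ and to its continuations to each point of $\mathcal P$. Together with (b), this shows that smooth observers can meet (F) for every compact range and every rate bound if and only if the tests of Proposition 3 hold with $\mathcal S^0$.

## V. Circuit Examples

### A. RLC circuits

In the benchmark of [1], the three differential equations are charge and flux balances, and the impulse observability condition is verified there. Proposition 1 therefore removes the need for derivatives of the capacitances and the inductance. For positive elements this is true of every topology.

**Proposition 5.** Consider a circuit of capacitors, inductors, resistors and independent sources. Let the capacitance, inductance and conductance matrices $\mathbf C(\rho),\mathbf L(\rho),\mathbf G(\rho)$ be positive definite. Let $w$ contain the source values and any chosen branch voltages and currents. Let $x=\mathrm{col}(e_C,i_L,e_R)$ collect the capacitor voltages, inductor currents and resistor voltages.

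Then an observer satisfying (E) exists. If $w=0$ on $[0,T]$ implies $x=0$ there along $\rho^*$, an observer satisfying (F) at $\rho^*$ exists.

*Proof.* Put the remaining branch variables in $\lambda$. The model has the form $\frac d{dt}(Mx)=Rx+Nw+D\lambda$ with $D$ constant. Multiplying by the left kernel of $D$ gives balance laws that are equivalent to the model. It remains to prove impulse observability. Solutions with $w=0$ are then smooth, and Proposition 1 applies.

Let $\mathcal V$ be the space of branch voltages allowed by Kirchhoff's law, so that the currents lie in $\mathcal V^\perp$. Take $\alpha\in\mathcal V$ vanishing on the voltage sources, and $\beta\in\mathcal V^\perp$ vanishing on the current sources. Up to measured terms,
$$\tfrac d{dt}(\alpha_C^\top\mathbf Ce_C)=-\alpha_L^\top i_L-\alpha_R^\top\mathbf Ge_R,\qquad \tfrac d{dt}(\beta_L^\top\mathbf Li_L)=-\beta_C^\top e_C-\beta_R^\top e_R.$$
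These laws are algebraic when $\alpha_C=0$ or $\beta_L=0$, respectively.

Suppose $x$ is annihilated by all the differentiated quantities and all the homogeneous algebraic laws. By orthogonality, the laws with $\beta_L=0$ show that $(e_C,e_R)$ is the restriction of an admissible $\alpha$. Then $e_C^\top\mathbf Ce_C=0$, so $e_C=0$. Likewise $(i_L,\mathbf Ge_R)$ is the restriction of an admissible $\beta$, so $i_L=0$. The algebraic law for the same $\alpha$ now reads $e_R^\top\mathbf Ge_R=0$. Hence $x=0$. ∎

### B. A variable transformer

Connect three unit capacitors through an ideal transformer with ratios $\nu=(\nu_1,\nu_2)$:
$$\dot e=\mathrm{col}(\nu_1,\nu_2,-1)\lambda+\mathrm{col}(u,0,0),\qquad e_3=\nu_1e_1+\nu_2e_2,\qquad y=e_1.$$
This lossless system has index two. With $x=\mathrm{col}(e_1,e_2)$ it becomes
$$\dot x=-\frac{\nu\dot\nu^\top}{1+|\nu|^2}\,x+(I+\nu\nu^\top)^{-1}\mathrm{col}(u,0),\qquad y=x_1.$$
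As an LTV system it is observable whenever $\nu_1\dot\nu_2\not\equiv0$. Without access to $\dot\nu$, there are three different outcomes.

*One variable ratio.* Let $\nu=(c,\rho)$ with $c\ne0$. The invertible matrix
$$M(\rho)=\begin{bmatrix}1+c^2&c\rho\\0&\sqrt{1+c^2+\rho^2}\end{bmatrix}$$
solves (17), so $\mathcal S=\{0\}$. The GPEBO converges for every nonconstant $\rho$, at any rate.

*Ratios on a circle.* Let $\nu=r\rho/|\rho|$, with $r>0$ and $\mathcal P=\mathbb R^2\setminus\{0\}$. The connection depends only on an angle, so its curvature vanishes and $\mathcal S^0=\{0\}$.

As functions of the angle, the radial and tangential components of a transported vector obey $x_r'=x_t/(1+r^2)$ and $x_t'=-x_r$. One turn has eigenvalues $\exp(\pm2\pi\mathrm i/\sqrt{1+r^2})\ne1$, so $\mathcal S=\mathbb R^2$.

For each rate bound and compact range there is an observer that converges whenever $\nu$ is nonconstant. By Remark 2, no continuous observer meets (E) or (F) for unrestricted rates.

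*Two free ratios.* Let $\nu=\rho\in\mathbb R^2$. Then
$$\mathcal R_{12}(0)=\begin{bmatrix}0&-1\\1&0\end{bmatrix},$$
so $\mathcal S^0=\mathbb R^2$ everywhere. By Proposition 4, no smooth observer reproduces $x$ on a $C^\infty$-neighborhood of any scheduling signal. This remains true for arbitrarily slow signals and a known initial state. A second voltage sensor removes the obstruction.

## VI. Concluding Remarks and Future Research

Under Assumption 1, a $C^1$ observer meeting (E) or (F) can always be replaced by a GPEBO built from balance laws. Under Assumption 2 as well, these laws are explicit. The cost of not differentiating the coefficients is then a subspace that has to be treated as an unknown input.

Three questions remain open. The first concerns models whose reduction involves $\ddot\rho$ or higher derivatives, which fall outside Assumption 1. The second concerns observers that are not differentiable. Remark 2 covers only some continuous ones, and discontinuous differentiators [20] recover $\dot\rho$ when a bound on $\ddot\rho$ is known. The third is to find the detectability condition that replaces observability when only asymptotic convergence is required.

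## Appendix: Background Material

The following is a form of the classical description of holonomy for analytic connections [19, Ch. II].

**Fact 1.** Let the coefficients of (14) be analytic. Then $\Theta_\gamma\mathcal S^0(\gamma(0))=\mathcal S^0(\gamma(1))$ for every path. On any connected, simply connected open subset of $\mathcal P$ containing $p$, the values at $p$ of the solutions of (17) are exactly the rows annihilating $\mathcal S^0(p)$.

*Proof.* Transport a row $m$ along a segment with direction $v$. For any analytic matrix $V$ we have $(mV)'=m\sum_iv_i\nabla_iV$. Suppose $m$ initially annihilates $\mathcal S^0$, and $V$ is one of the matrices defining $\mathcal S^0$. Then all derivatives of the analytic function $mV$ vanish initially, so $mV\equiv0$. Reversing the segment and approximating paths by polygons gives the first claim.

The annihilators of $\mathcal S^0$ thus form a transport-invariant subbundle on which the curvature vanishes. The Frobenius theorem gives the required solutions of (17).

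Conversely, a solution of (17) satisfies $M\mathcal R_{ij}=0$ by equality of mixed derivatives, and it satisfies $\partial_i(MV)=M\nabla_iV$. It therefore annihilates $\mathcal S^0$. ∎
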